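# When Is $\ell_1-\ell_2$-Minimization Continuous? A Classification and a Sharp Cumulative Coherence Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Stable recovery theorems bound the distance from an $\ell_1-\ell_2$ minimizer to the signal. They do not say whether the minimizer is unique or depends continuously on the data. We study these questions for real underdetermined matrices of full row rank with normalized, pairwise non-parallel columns. In the noiseless case, a symmetric concave penalty that has a unique minimizer for all data must always return the $\ell_1$ solution. For noiseless $\ell_1-\ell_2$- and $\ell_p$-minimization, $0<p<1$, uniqueness for all data is equivalent to the existence of a continuous choice of minimizer. Both hold exactly when the kernel is spanned by disjointly supported vectors with three nonzero entries, each equal to $\pm1$. For $\ell_1-\alpha\ell_2$-minimization with $0<\alpha\le1$, at any noise level, continuity forces $\alpha^2\le 2\mu_1(k)/k$ whenever the cumulative coherence satisfies $\mu_1(k)<1$. Regular simplices of even dimension attain this bound in the noiseless case. If $\mu_1(2)<1$, every choice of $\ell_1-\ell_2$ minimizers jumps at the measurements of signals that are arbitrarily close, in relative error, to 2-sparse vectors.

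**INDEX TERMS** $\ell_1-\ell_2$-minimization, cumulative coherence, continuity, uniqueness, compressed sensing.

## I. INTRODUCTION

Compressed sensing reconstructs a sparse or compressible vector $x\in\mathbb R^n$ from data $y\approx Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$ [1]. For exact data, the standard method is the $\ell_1$-minimization model

$$\min_{x\in\mathbb R^n}\|x\|_1\qquad\text{subject to}\qquad Ax=y. \tag{1}$$

Its success can be certified by the cumulative coherence of $A$ [2], [3]. A widely used nonconvex alternative [4], [5] is

$$\min_{x\in\mathbb R^n} f_\alpha(x):=\|x\|_1-\alpha\|x\|_2\qquad\text{subject to}\qquad\|y-Ax\|_2\le\epsilon, \tag{2}$$

where $0<\alpha\le1$ and $\epsilon\ge0$. The case $\alpha=1$ is the $\ell_1-\ell_2$-minimization model.

Recovery by this model has been studied through restricted isometry [4], null space properties [6], coherence [7] and cumulative coherence [8], [9]. See [10] for recent work on the unconstrained form. Shi and Wang [9] motivate the model by attributing a stabilizing effect to the Euclidean term, and they state their error bound for "the" solution of (2). This raises a question that error bounds cannot answer. *For which matrices is the solution unique and continuous in $y$, and does small cumulative coherence help?*

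The closest result we know concerns the convex model. Schneider and Tardivel [11] proved that (1) has a unique solution for all $y$ if and only if the row space of $A$ misses every face of $[-1,1]^n$ of codimension greater than $\operatorname{rank}A$. Almost every matrix has this property.

For nonconvex penalties, Fan and Li [12] proposed continuity as a design criterion, and Zhang [13] characterized it for separable penalized least squares with full column rank. For $f_\alpha$, the proximal map can be multivalued at small inputs [5], and regularized minimizers converge along subsequences when the data converge [14]. None of these results decides the question for (2).

Our contribution has three parts. First, for exact data, a symmetric concave penalty can have a unique minimizer for all $y$ only by reproducing (1). Second, for normalized, non-parallel columns, we list all matrices for which the noiseless $\ell_1-\ell_2$ and $\ell_p$ models are continuous. Third, for such columns, we show that sufficiently small cumulative coherence forces (2) to be discontinuous at every noise level, and we find the best constant in this statement. All results concern global minimizers.

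Section II collects definitions and lemmas, and Section III states the results. Section IV compares them with known conditions, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $A_i$ is the $i$th column of $A$, $e_i$ is the $i$th coordinate vector, and $[n]=\{1,\dots,n\}$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $\mathbf 1$ is the all-ones vector. We obtain $x_{-\max(s)}$ from $x$ by setting $s$ entries of largest modulus to zero. The solution set of (2) is $\Delta_\epsilon(y)$.

## II. PRELIMINARY

Throughout, $A$ is real and has rank $m<n$.

**Definition 1 ([1], [2]):** If $A$ has $\ell_2$-normalized columns, its cumulative coherence is

$$\mu_1(k)=\max_{i\in[n]}\ \max_{|S|=k,\ i\notin S}\ \sum_{j\in S}|\langle A_i,A_j\rangle|,\qquad k\in[n-1].$$

Its coherence is $\mu=\mu_1(1)$. We call $A$ *admissible* if its columns are normalized and $\mu<1$. This implies $m\ge2$.

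The following class, studied in [6], contains $f_\alpha$ and $\|x\|_p^p$ for $0<p<1$.

**Definition 2:** A *symmetric concave penalty* is a continuous function $R:\mathbb R^n\to[0,\infty)$ that is invariant under permutations and sign changes of the coordinates and is concave on $[0,\infty)^n$. The associated model is

$$\min_{x\in\mathbb R^n}R(x)\qquad\text{subject to}\qquad Ax=y. \tag{3}$$

**Definition 3:** A *decoder* for a model is a map $D$ that assigns one of its solutions to each $y\in\mathbb R^m$. The *jump* $J_D(y)$ is the limit, as $\eta\downarrow0$, of the $\ell_1$ diameter of $\{D(y'):\|y'-y\|_2<\eta\}$.

Put $E(x)=\epsilon+\|x_{-\max(s)}\|_1$. A decoder for (2) *jumps near $s$-sparse vectors* if there are a constant $c>0$ and nonzero vectors $x^1,x^2,\dots$ such that

$$\frac{E(x^l)}{\|x^l\|_2}\to0\qquad\text{and}\qquad J_D(Ax^l)>c\,E(x^l)\quad\text{for all }l. \tag{4}$$

Up to constants, $E(x)$ is the usual error bound in stable recovery. The constant $c$ may depend on $A$.

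A *basis* is a set $B\subset[n]$ indexing $m$ independent columns. Let $x^B(y)$ be the solution of $Ax=y$ supported in $B$. Such vectors are called *basic*. We call $y$ *generic* if every $x^B(y)$ has $m$ nonzero entries, which excludes only finitely many hyperplanes.

Lemma 1 records elementary properties of (2). For $\alpha=1$, part (ii) goes back to [4].

**Lemma 1:** Let $A$ be admissible.

(i) $\Delta_\epsilon(y)$ is nonempty, and $\Delta_{t\epsilon}(ty)=t\Delta_\epsilon(y)$ for $t>0$. If $(y_l,\epsilon_l)\to(y,\epsilon)$ and $z_l\in\Delta_{\epsilon_l}(y_l)$, then $(z_l)$ is bounded and its limit points lie in $\Delta_\epsilon(y)$.

(ii) Every element of $\Delta_0(y)$ is basic. So is every solution of (3) with $R=\|\cdot\|_p^p$, $0<p<1$.

(iii) $\Delta_0(\pm A_j)=\{\pm e_j\}$.

By (i), $\Delta_\epsilon(y)$ contains two points at $\ell_1$ distance $J_D(y)$. A jump therefore always yields two different solutions for the same data.

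Lemma 2 says that small cumulative coherence spreads out the kernel vectors. The case $k=1$ is classical [15].

**Lemma 2:** Let $A$ be admissible, and put $\nu=\min\{\|h\|_1/\|h\|_\infty:0\ne h\in\ker A\}$. If $\mu_1(k)<1$, then $\nu\ge1+k/\mu_1(k)$. In particular, $\nu>2$.

A *signed basis* is a vector $\sigma\in\{0,\pm1\}^n$ whose support $B$ is a basis. Its cone is $C_\sigma=\{x:\operatorname{sign}x=\sigma\}$. A vector $h\in\ker A$ is *elementary* for $B$ if $h_{B^c}=\pm e_j$ for some $j\notin B$. For such $h$, put

$$I_+=\{i:\sigma_ih_i>0\},\qquad I_-=\{i:\sigma_ih_i<0\},$$

and define the *margin*

$$M_\sigma(h)=1+\langle\sigma,h\rangle=1+\|h_{I_+}\|_1-\|h_{I_-}\|_1. \tag{5}$$

Lemma 3 is a form of the standard optimality criterion for (1) [16].

**Lemma 3:** If $M_\sigma(h)>0$ for all elementary $h$, then every $x\in\overline{C_\sigma}$ is the unique solution of (1) for $y=Ax$.

## III. MAIN RESULT

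The first theorem needs no assumption on the columns.

**Theorem 1:** Let $R$ be a symmetric concave penalty. If (3) has exactly one solution for every $y$, then for every $y$ this solution is the unique solution of (1). It depends continuously on $y$.

Thus a symmetric concave penalty that recovers even one vector missed by (1) must lose uniqueness at some other data. For the $\ell_1-\ell_2$ and $\ell_p$ penalties, we can list the matrices that retain uniqueness.

**Theorem 2:** Let $A$ be admissible, and let $R=f_1$ or $R=\|\cdot\|_p^p$ with $0<p<1$. The following are equivalent.

(a) Model (3) has exactly one solution for every $y$.

(b) Model (3) has a continuous decoder.

(c) $\ker A$ is spanned by vectors with pairwise disjoint supports, each having exactly three nonzero entries, all equal to $\pm1$.

In (c), each triple of columns consists, up to signs, of three coplanar vectors at angles of $120^\circ$.

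The next theorem allows noise and all weights $\alpha$, and it locates the discontinuities.

**Theorem 3:** Let $A$ be admissible and $0<\alpha\le1$. Suppose that, for some $k\in[n-1]$,

$$\mu_1(k)<1\qquad\text{and}\qquad\alpha^2>\frac{2\mu_1(k)}{k}. \tag{6}$$

Let $s\ge2$ be an integer with $\alpha^2(s+6)>4$. Then, for every $\epsilon\ge0$, every decoder for (2) jumps near $s$-sparse vectors.

Taking $\alpha=1$ and $k=s=2$ gives the following.

**Corollary 1:** If $A$ has normalized columns and $\mu_1(2)<1$, then at every noise level every $\ell_1-\ell_2$ decoder jumps near 2-sparse vectors.

The constant $2$ in (6) cannot be lowered, and equality cannot be allowed in the second inequality.

**Theorem 4:** Let $r\ge1$, and let the columns of $A$ be the $2r+1$ unit vertices of a regular simplex centered at the origin of $\mathbb R^{2r}$, so that $2\mu_1(k)/k=1/r$ for all $k$. Then (2) with $\epsilon=0$ has a unique solution for every $y$, depending continuously on $y$, if and only if $\alpha^2\le1/r$.

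For these matrices, $\operatorname{conv}\{\pm A_i\}$ is linearly equivalent to a del Pezzo polytope, known from the classification of centrally symmetric smooth Fano polytopes [17]. We do not use that classification.

## IV. COMPARISON OF BOUNDS

We first compare Corollary 1 with recovery conditions for sparsity $s\ge2$. The coherence condition of [7] is

$$\mu<\frac{4s-1-\sqrt{8s+1}}{8s^2-8s}.$$

Its right side is below $1/(2s-1)\le1/3$, so it implies $\mu_1(2)\le2\mu<1$. Tropp's condition $\mu_1(s-1)+\mu_1(s)<1$ gives the null space property [1], and hence exact $\ell_1-\ell_2$ recovery [6]. It also implies $\mu_1(2)<1$. Therefore every $\ell_1-\ell_2$ decoder is discontinuous on every matrix certified by either condition. This is consistent with stable recovery, since two solutions can both lie within the error bound.

Theorem 3 also limits the weight. With $k=1$, a continuous decoder requires $\alpha\le\sqrt{2\mu}$. If $\mu<1/(2s-1)$, it therefore requires $\alpha<(s-\tfrac12)^{-1/2}$.

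Next, consider a Gaussian matrix with normalized columns and $3\le m<n$. Almost surely no $m+1$ distinct columns, with any signs, lie in an affine hyperplane. The criterion of [11] then holds, so (1) has a unique, continuous solution. Almost surely any three columns are also independent. By Theorem 2, neither the noiseless $\ell_1-\ell_2$ model nor any noiseless $\ell_p$ model with $0<p<1$ has a continuous decoder.

We do not use the recovery theorem of [9], which fails for the parameters plotted there. For $s_1=3s$, $s_2=s$ and $s\ge100$, the coefficient of $\mu_1(s_1+s_2-1)$ in its hypothesis is negative. The regular simplex with $6s$ vertices then satisfies that hypothesis, although it maps two different $s_1$-sparse vectors to the same data.

## V. NUMERICAL EXAMPLE

The following example can be solved exactly. Let $A\in\mathbb R^{100\times101}$ be the simplex matrix of Theorem 4, so that $\mu=0.01$ and $\ker A=\mathbb R\mathbf 1$. Take $\alpha=1$ and $\epsilon=0$. For $a,b>0$, let

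$$x=(a,b,\underbrace{0,\dots,0}_{49},\underbrace{-1,\dots,-1}_{50}),\qquad x'=x+\mathbf 1,\qquad y=Ax.$$

On the feasible line $x+t\mathbf 1$, the $\ell_1$ norm has slope at most $-97$ for $t<0$, slope $1$ on $(0,1)$, and slope $101$ for $t>1$. Hence (1) always returns $x$.

The slope of the $\ell_2$ norm has modulus at most $\sqrt{101}$, and $f_1(x+t\mathbf 1)$ is strictly concave on $[0,1]$. So only $x$ and $x'$ can solve (2). We have

$$\|x'\|_1=\|x\|_1+1,\qquad\|x'\|_2^2=\|x\|_2^2+2(a+b)+1.$$

Thus $f_1(x)-f_1(x')$ has the sign of $a+b-\|x\|_2$, which is the sign of $ab-25$.

**TABLE 1.** Objective values and solutions of (2).

| $(a,b)$ | $f_1(x)$ | $f_1(x')$ | Solutions |
|---|---|---|---|
| $(5,4)$ | $49.461$ | $49.512$ | $x$ |
| $(5,5)$ | $50$ | $50$ | $x$ and $x'$ |
| $(5,6)$ | $50.464$ | $50.424$ | $x'$ |
| $(25,1)$ | $50$ | $50$ | $x$ and $x'$ |

Across the hyperbola $ab=25$ the solution jumps by $101$ in $\ell_1$ norm, while $\|x_{-\max(2)}\|_1\le50$. As $a\to\infty$ along the hyperbola, this tail becomes negligible relative to $\|x\|_2$.

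## VI. CONCLUSION

Subtracting the $\ell_2$ norm does not stabilize sparse recovery in the sense of continuous dependence on the data. Among admissible matrices, the noiseless $\ell_1-\ell_2$ model is continuous only when the kernel is spanned by disjoint signed triples, and it then coincides with $\ell_1$-minimization. When $\mu_1(k)<1$, continuity of the weighted model requires $\alpha^2\le2\mu_1(k)/k$, and the constant is best possible. We have not determined the best constant $c$ in (4).

## APPENDIX

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1:* (i) From $\|z\|_2\le\sqrt{\|z\|_1\|z\|_\infty}\le(\|z\|_1+\|z\|_\infty)/2$ we get $\|z_{-\max(1)}\|_1\le2f_\alpha(z)$. Normalization gives $\|z\|_\infty\le\|Az\|_2+\|z_{-\max(1)}\|_1$. Hence

$$\|z\|_1\le\|Az\|_2+4f_\alpha(z). \tag{7}$$

This proves existence. The scaling rule follows from homogeneity.

Let $A^+$ be a right inverse of $A$. If $y-Az=\epsilon\xi$ with $\|\xi\|_2\le1$, then

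$$z+A^+\big(y_l-y-(\epsilon_l-\epsilon)\xi\big)$$

is feasible for $(y_l,\epsilon_l)$ and tends to $z$. So $\limsup f_\alpha(z_l)\le f_\alpha(z)$ for every $z$ feasible for $(y,\epsilon)$. Together with (7), this proves the rest of (i).

(ii) Suppose that a solution $z$ is not basic. Some nonzero $h\in\ker A$ is then supported in $\operatorname{supp}z$. If $z$ were a multiple of $h$, we would have $y=0$, and (7) would give $z=0$, which is basic. So $t\mapsto f_\alpha(z+th)$ is strictly concave near $0$, contradicting minimality. The function $t\mapsto\|z+th\|_p^p$ is also strictly concave near $0$.

(iii) If $Az=\pm A_j$, then $\|z\|_1\ge1$, so

$$f_\alpha(z)=(1-\alpha)\|z\|_1+\alpha f_1(z)\ge1-\alpha.$$

Equality holds at $\pm e_j$, and it forces $z$ to be 1-sparse. Since $\mu<1$, no other 1-sparse vector is feasible. □

*Proof of Lemma 2:* Let $h\in\ker A$ with $|h_i|=\|h\|_\infty=1$. Put $g_j=|\langle A_i,A_j\rangle|$ for $j\ne i$, and let $g$ be the $k$th largest of these numbers. From $\langle A_i,Ah\rangle=0$,

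$$1\le\sum_{j\ne i}g_j|h_j|\le\sum_{j\ne i}\max\{g_j-g,0\}+g(\|h\|_1-1)\le\mu_1(k)+g(\|h\|_1-1-k).$$

Since $\mu_1(k)<1$, the last bracket is positive. Using $g\le\mu_1(k)/k$, we obtain $1\le\mu_1(k)(\|h\|_1-1)/k$. □

*Proof of Lemma 3:* Every $h\in\ker A$ can be written as $\sum_{j\notin B}|h_j|h^j$, where $h^j$ is elementary and supported in $B\cup\{j\}$. For $h\ne0$,

$$\|x+h\|_1\ge\langle\sigma,x+h\rangle+\|h_{B^c}\|_1=\|x\|_1+\sum_{j\notin B}|h_j|M_\sigma(h^j)>\|x\|_1.\qquad\square$$

### B. Proof of Theorem 1

As in [6], we use two properties of $R$ on the nonnegative orthant. First, $R$ is nondecreasing in each coordinate, because a nonnegative concave function on a half-line is nondecreasing. Second, moving mass from one coordinate to another that is at least as large does not increase $R$. Indeed, for $a\ge b\ge t\ge0$, the pair $(a,b)$ is a convex combination of $(a+t,b-t)$ and $(b-t,a+t)$.

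Call $x$ *optimal* if it solves (3) for $y=Ax$. Every optimal $x$ is basic. Otherwise some nonzero $h\in\ker A$ is supported in $\operatorname{supp}x$, and $2R(x)\ge R(x+th)+R(x-th)$ for small $t$, contradicting uniqueness. Hence $x$ is optimal if and only if

$$R(x)\le R\big(x^{B'}(Ax)\big)\quad\text{for every basis }B'. \tag{8}$$

Let $\sigma$ be a signed basis with support $B$, and suppose that $C_\sigma$ contains an optimal vector. By (8), the optimal vectors form a closed set. At an optimal $x\in C_\sigma$, uniqueness makes (8) strict for all $B'\ne B$. So the optimal vectors in $C_\sigma$ also form a relatively open set. Since $C_\sigma$ is connected, all of $C_\sigma$, and hence all of $\overline{C_\sigma}$, is optimal.

Suppose that $M_\sigma(h)\le0$ for some elementary $h$. Then $L:=\|h_{I_-}\|_1\ge1+\|h_{I_+}\|_1$. Consider

$$x=L\sigma_{I_+}-h_{I_-}\in\overline{C_\sigma}. \tag{9}$$

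Modify the moduli of its entries in three steps.

1. Merge the entries on $I_-$ into the largest of them, which becomes $L$.
2. Move mass $|h_i|$ from this entry to each $i\in I_+$.
3. Reduce what remains of this entry to $1$.

No step increases $R$. The result is a permutation of the moduli of $x+h$, so $R(x+h)\le R(x)$. This contradicts uniqueness.

All margins of $\sigma$ are therefore positive. By Lemma 3, every point of $\overline{C_\sigma}$ is the unique solution of (1) for its data.

The finitely many closed cones $A\overline{C_\sigma}$ obtained in this way contain all generic $y$, so they cover $\mathbb R^m$. The solution is linear on each of them and is therefore continuous. □

### C. Two Further Lemmas

In the rest of the Appendix, $A$ is admissible. Call a signed basis $\sigma$ *$(\alpha,s)$-good* if, for every elementary $h$, the set $I_+$ is nonempty and

$$M_\sigma(h)\ge\alpha\|h_T\|_2\qquad\text{for all }T\subset I_+\text{ with }1\le|T|\le s. \tag{10}$$

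A good signed basis has positive margins, so Lemma 3 applies to it. We say that *condition $G(\alpha,s)$* holds if, for every signed basis $\tau$, the cone $AC_\tau$ meets $AC_\sigma$ for some $(\alpha,s)$-good $\sigma$.

**Lemma 4:** Let $s\ge2$, and assume $s\ge m$ or $\nu>3$. If, for some $\epsilon\ge0$, some decoder $D$ for (2) does not jump near $s$-sparse vectors, then $G(\alpha,s)$ holds.

*Proof:* *Step 1: choice of $\sigma$.* Fix a signed basis $\tau$ and an index $i$ in its support, and put $u^0=\tau_ie_i$. Take a generic point of $AC_\tau$ and add a large multiple of $Au^0$. This gives $v\in AC_\tau$ such that, for every basis $B\ni i$, the vector $x^B(v)$ has $m$ nonzero entries and its $i$th entry has sign $\tau_i$.

For $\delta>0$, put $y_\delta=Au^0+\delta v\in AC_\tau$. By Lemma 1, the vectors $D(ty_\delta)/t\in\Delta_{\epsilon/t}(y_\delta)$ have a limit point as $t\to\infty$, and it has the form $x^B(y_\delta)\in\Delta_0(y_\delta)$. Choose a sequence $\Lambda$ of values $\delta\downarrow0$ along which $B$ is constant.

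Letting $\delta\to0$ gives $x^B(Au^0)\in\Delta_0(Au^0)=\{u^0\}$, so $i\in B$. Put $q=x^B(v)$ and $\sigma=\operatorname{sign}q$. Then

$$x^B(y_\delta)=u^0+\delta q\in C_\sigma,$$

so $AC_\sigma$ meets $AC_\tau$. It remains to show that $\sigma$ is good.

*Step 2: optimality spreads along sparse vectors.* Let $U$ be the set of $s$-sparse vectors in $\overline{C_\sigma}$ with unit $\ell_2$ norm. It is compact, and it is connected because $s\ge2$. We claim that, for each $u^1\in U$,

$$u^1+\delta q\in\Delta_0\big(A(u^1+\delta q)\big)\quad\text{for all but finitely many }\delta\in\Lambda. \tag{11}$$

Fix $\delta\in\Lambda$ for which this membership fails. Put $\rho=\min_{j\in B}|q_j|$, and for $u\in U$ define

$$x_u=u+\delta q,\qquad g_t(u)=\frac{\|D(tAx_u)/t-x_u\|_1}{\delta\rho}.$$

An element of $\Delta_0(Ax_u)$ other than $x_u$ is supported in another basis. It vanishes somewhere on $B$, so its $\ell_1$ distance from $x_u$ is at least $\delta\rho$. By Lemma 1(i) and compactness of $U$, for all large $t$ the function $g_t$ takes no value in $[1/3,2/3]$, and $g_t(u^1)>2/3$.

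By Step 1, $g_t(u^0)<1/3$ for arbitrarily large $t$. Fix $t\ge(1+\epsilon)/\delta$ with all three properties. Since $U$ is connected, the closures of $\{g_t<1/3\}$ and $\{g_t>2/3\}$ share a point $u$. For $x=tx_u$ we obtain

$$J_D(Ax)\ge\frac{t\delta\rho}{3},\qquad E(x)\le t\delta(1+\|q\|_1),\qquad\|x\|_2\ge t.$$

If this happened for infinitely many $\delta\in\Lambda$, then (4) would hold with $c=\rho/(4+4\|q\|_1)$. This proves (11).

*Step 3: $\sigma$ is good.* Let $h$ be elementary and $u\in U$. The one-sided derivative of $f_\alpha$ at $x_u$ in direction $h$ is

$$M_\sigma(h)-\alpha\frac{\langle x_u,h\rangle}{\|x_u\|_2}.$$

By (11) it is nonnegative for small $\delta\in\Lambda$. Letting $\delta\to0$ here and in (11), we get

$$M_\sigma(h)\ge\alpha\langle u,h\rangle\quad\text{and}\quad u\in\Delta_0(Au)\qquad\text{for all }u\in U. \tag{12}$$

The choice $u=h_T/\|h_T\|_2$ gives (10).

Finally, suppose that $I_+$ is empty, so that $-h_B\in\overline{C_\sigma}$. If $s\ge m$, then (12) and scaling give $-h_B\in\Delta_0(\pm A_j)$, where $h_{B^c}=\pm e_j$. This contradicts Lemma 1(iii).

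If $\nu>3$, apply (12) to $u=\sigma_le_l$, where $l\in B$ minimizes $|h_l|$. Since $m\ge2$,

$$1-\|h_B\|_1\ge-\alpha|h_l|\ge-\tfrac12\|h_B\|_1.$$

Hence $\|h\|_1\le3\le3\|h\|_\infty$, which is again a contradiction. □

The next lemma uses the polytope that also governs uniqueness for (1) in [11],

$$Q=\{w\in\operatorname{row}(A):\|w\|_\infty\le1\}.$$

For a vertex $w$ of $Q$, the set $B(w)=\{i:|w_i|=1\}$ contains a basis.

**Lemma 5:** Assume $G(\alpha,s)$.

(i) For every vertex $w$ of $Q$, the set $B(w)$ is a basis and $w_{B(w)}$ is $(\alpha,s)$-good.

(ii) Let $\gamma\in(0,1]$ be the minimum of $1-|w_j|$ over all vertices $w$ and all $j\notin B(w)$. Let $w$ be a vertex, $B=B(w)$ and $\sigma=w_B$. Let $h$ be elementary with $h_{B^c}=\pm e_j$ and $M_\sigma(h)=\gamma$. Such a pair $(w,h)$ exists. For each $i\in I_+$, the edge of $Q$ at $w$ that keeps the coordinates in $B\setminus\{i\}$ fixed ends at a vertex $w^i$ with $B(w^i)=(B\cup\{j\})\setminus\{i\}$. Moreover,

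$$\frac{\gamma}{2-\gamma}\le|h_i|\le1, \tag{13}$$

$$\alpha\|h_T\|_2\le\gamma\qquad\text{for all }T\subset(I_+\cup\{j\})\setminus\{i\}\text{ with }|T|\le s. \tag{14}$$

*Proof:* (i) Let $B\subset B(w)$ be a basis and put $\tau=w_B$. By $G(\alpha,s)$, there are a good $\sigma$ and vectors $x\in C_\tau$, $z\in C_\sigma$ with $Ax=Az$. Since $w\perp\ker A$,

$$\|x\|_1=\langle w,x\rangle=\langle w,z\rangle\le\|z\|_1.$$

Lemma 3 gives $x=z$, so $\tau=\sigma$ is good. If $h$ is elementary with $h_{B^c}=\pm e_j$, then $\langle w,h\rangle=0$ gives

$$M_\tau(h)=1-h_jw_j. \tag{15}$$

This is positive for both signs of $h$, so $|w_j|<1$. Hence $B(w)=B$.

(ii) The existence of $(w,h)$ follows from (15). Let $w(t)$ be the vector of $\operatorname{row}(A)$ with $w(t)_B=w_B-tw_ie_i$. By (i), it lies in $Q$ for small $t>0$, and it traces the stated edge. Let $w^i=w(t_i)$ be the other endpoint. Orthogonality to $h$ gives

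$$h_jw(t)_j=1-\gamma+t|h_i|.$$

So $|w^i_j|>1-\gamma$, and the definition of $\gamma$ forces $j\in B(w^i)$. Hence $w^i_j=h_j$ and $t_i=\gamma/|h_i|$.

By (i), $B(w^i)$ has $m$ elements, so it equals $(B\cup\{j\})\setminus\{i\}$. Therefore $|1-t_i|=|w^i_i|\le1-\gamma$, which is (13).

The vector $h/|h_i|$ is elementary for $B(w^i)$. With respect to the signed basis of $w^i$, its set $I_+$ is $(I_+\cup\{j\})\setminus\{i\}$, and by (5) its margin is $\gamma/|h_i|$. This signed basis is good, so (10) gives (14). □

### D. Proof of Theorem 3

By Lemma 2 and (6),

$$\alpha^2(\nu-1)>2, \tag{16}$$

and in particular $\nu>3$. Suppose that some decoder does not jump near $s$-sparse vectors. Lemma 4 gives $G(\alpha,s)$. Take $w,h,j$ as in Lemma 5(ii), and choose $i\in I_+$ with $b=|h_i|$ smallest. By (13) and $\gamma(2-\gamma)\le1$, we have $\gamma^2\le b\le1$. By (5) and $\|h\|_\infty\ge1$,

$$\nu\le\|h\|_1=2+2\|h_{I_+}\|_1-\gamma.$$

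If $|I_+|\le s$, take $T=(I_+\cup\{j\})\setminus\{i\}$. Then

$$\begin{aligned}
\|h_T\|_2^2&=1-b^2+\|h_{I_+}\|_2^2\\
&\ge1-b^2+b\|h_{I_+}\|_1\\
&\ge\frac{(1-b)\gamma}{2}+\frac{b(\nu-2+\gamma)}{2}\\
&=\frac\gamma2+\frac{b(\nu-2)}2\ \ge\ \frac{\gamma^2(\nu-1)}{2}.
\end{aligned}$$

With (14), this gives $\alpha^2(\nu-1)\le2$, contradicting (16).

If $|I_+|>s$, let $T$ consist of $j$ and $s-1$ elements of $I_+\setminus\{i\}$. Since $\gamma^{-2}+(2-\gamma)^{-2}\ge2$, inequality (13) gives

$$\frac{\|h_T\|_2^2}{\gamma^2}\ge\frac1{\gamma^2}+\frac{s-1}{(2-\gamma)^2}\ge2+\frac{s-2}{4}=\frac{s+6}{4}.$$

With (14), this gives $\alpha^2(s+6)\le4$, contradicting the choice of $s$. □

### E. Proof of Theorem 4

Distinct columns have inner product $-1/(2r)$, and $\ker A=\mathbb R\mathbf 1$. If $\alpha^2>1/r$, then Theorem 3 applies with $k=1$ and $s$ large, so uniqueness and continuity both fail. For $\alpha^2\le1/r$, the next lemma gives uniqueness, and Theorem 1 then gives continuity.

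**Lemma 6:** Suppose that $\ker A$ is spanned by disjointly supported vectors, each with exactly $2r+1$ nonzero entries, all equal to $\pm1$. Then (3) has exactly one solution for every $y$ if $R=f_\alpha$ with $\alpha^2\le1/r$. The same holds if $r=1$ and $R=\|\cdot\|_p^p$ with $0<p<1$.

*Proof:* After changing signs of columns, the spanning vectors are $\mathbf 1_K$ for disjoint blocks $K$. Exactly one feasible vector has median zero on every block. Solutions exist, so it suffices to show that every solution $x$ has this property.

Since $x$ is basic, it has a zero in each block. Suppose that its median on some block $K$ is nonzero. By symmetry we may assume that it is positive, so that $x$ has $a\ge r+1$ positive entries in $K$. Let $x_i=t$ be the smallest of them, let $S$ index the other $a-1$, and choose $j\in K$ with $x_j=0$. The vector $x'=x-t\mathbf 1_K$ is feasible, and

$$\|x\|_1-\|x'\|_1=(2a-2r-1)t.$$

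Let $z$ be the vector of moduli of $x'$ with entries $i$ and $j$ exchanged. Then $|x|\le z+t\mathbf 1_S$ entrywise. Since $z_i=t$ and $i\notin S$, the vectors $z$ and $\mathbf 1_S$ are not parallel. Hence $\|x\|_2<\|x'\|_2+t\sqrt{a-1}$. With $d=a-r-1\ge0$, we get

$$f_\alpha(x)-f_\alpha(x')>t\left(1+2d-\sqrt{1+d/r}\right)\ge0,$$

a contradiction.

If $r=1$, the moduli on $K$ change from $(0,t,t+b)$ to $(t,0,b)$ for some $b\ge0$. This also strictly decreases $\|\cdot\|_p^p$. □

### F. Proof of Theorem 2

Lemma 6 with $r=1$ shows that (c) implies (a). Theorem 1 shows that (a) implies (b).

Assume (b), and let $D$ be a continuous decoder. We first prove $G(1,m)$. For $R=f_1$, this is Lemma 4 with $s=m$.

For $R=\|\cdot\|_p^p$, let $\tau$ be a signed basis and choose a generic $y\in AC_\tau$. Then $D(y)\in C_\sigma$ for a signed basis $\sigma$, with support $B$. The set $\{x\in C_\sigma:D(Ax)=x\}$ is nonempty and closed in $C_\sigma$. It is also open, because $D$ is continuous and a basic vector that is nonzero throughout $B$ is supported in $B$. Hence $D(Ax)=x$ on $\overline{C_\sigma}$.

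Let $h$ be elementary, and take $x$ as in (9), now with arbitrary $L>0$. The inequality $\|x\|_p^p\le\|x+h\|_p^p$ reads

$$\|h_{I_-}\|_p^p\le1+\sum_{i\in I_+}\big((L+|h_i|)^p-L^p\big).$$

Letting $L\to\infty$ gives $\|h_{I_-}\|_1\le\|h_{I_-}\|_p\le1$. So $M_\sigma(h)\ge\|h_{I_+}\|_1$, which implies (10) with $\alpha=1$. The set $I_+$ is nonempty because $\|h\|_1\ge\nu>2$. Thus $G(1,m)$ holds in this case too.

Now apply Lemma 5 with $\alpha=1$ and $s=m\ge2$. Taking $T=\{j\}$ in (14) gives $\gamma=1$. Hence every vertex $w$ of $Q$ vanishes outside $B(w)$.

Fix a vertex $w$ and put $B=B(w)$. By (15), every elementary $h$ has margin $1=\gamma$, so Lemma 5(ii) applies to all of them. By (13), the entries of $h$ on $I_+$ have modulus one. If $I_+$ contained two indices $i$ and $i'$, then (14) with $T=\{j,i'\}$ would give $\sqrt2\le1$. So $|I_+|=1$. Applying this to $-h$ gives the same conclusions for $I_-$. Thus $h$ has exactly three nonzero entries, all equal to $\pm1$.

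Choose one elementary vector for each $j\notin B$. These vectors span $\ker A$. Suppose that the vectors for $j\ne j'$ are both nonzero at some $i\in B$. Choose their signs so that $i\in I_+$ for both. The vertex $w^i$ depends only on $w$ and $i$, so Lemma 5(ii) gives

$$(B\cup\{j\})\setminus\{i\}=B(w^i)=(B\cup\{j'\})\setminus\{i\},$$

which is impossible. The supports are therefore disjoint, and (c) holds. □
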